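# A SHORT PROOF OF THE FEM ERROR ESTIMATE FOR STATE-CONSTRAINED SPARSE ELLIPTIC CONTROL PROBLEMS WITH A FINITE-DIMENSIONAL CONTROL SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the $h^2|\log h|$ error estimate of Merino and Nenjer for a sparse linear-quadratic elliptic control problem on a convex polygon. The problem has finitely many box-constrained controls and finitely many interior pointwise state constraints, which satisfy a Slater condition. Starting from the classical finite element estimates for the state equation, the proof compares each of the two optimal controls with one competitor. It needs no optimality conditions, Lagrange multipliers or stability theorems. The same argument applies without the Tikhonov term if the control basis functions are linearly independent.

**Key words.** Sparse optimal control, pointwise state constraints, finite elements, a priori error estimates, exchange argument.

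**AMS subject classifications.** 49M25, 65N30, 90C31.

## 1. Introduction

In many control processes one can adjust only the intensities of a few given sources, and a 1-norm in the cost is used to switch off the less useful ones. If the state is also bounded at finitely many points, the result is a convex program in $\mathbb{R}^M$. A finite element discretization perturbs both the objective and the constraint matrix of this program.

Control errors of order $h^2|\log h|$ were obtained for smooth costs by Merino, Tröltzsch and Vexler [13], using linear independence of the active constraints and strong regularity. Semi-infinite problems are treated in [11]. Merino and Nenjer [12, Theorem 3.3] reached the same order for the sparse problem under a Slater condition. They double the variables to remove the 1-norm, derive the continuous and discrete optimality systems, bound the discrete multipliers, and prove a preliminary rate $h|\log h|^{1/2}$. The final rate then comes from Robinson's stability theorem for generalized equations [16, Theorem 4.2].

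The stability of quadratic programs is a classical subject; see Daniel [6], and [2, 3] for recent work on the constants. The shortest route to the estimate that we can assemble from the literature also passes through multipliers. One bounds them, moves the discretization error to the right-hand side of the optimality system, and applies the upper Lipschitz continuity of polyhedral multifunctions [15], which rests on an error bound of Hoffman's type [10]. In both routes, the decisive step is a quoted theorem.

In this article we prove the theorem of [12] using, beyond the estimates for the state equation, only convexity and the compactness of the unit sphere. Let $r$ be the control error and $\varepsilon=h^2|\log h|$. Each optimal control violates the constraints of the other problem by $O(\varepsilon)$, so the usual comparison gives only $r^2=O(\varepsilon)$. Instead, we suppose that $r/\varepsilon\to\infty$ and move the two controls towards each other along the *limit* of the normalized errors. The constraints are then violated by only $O(\varepsilon r)$. The comparison now gives $r^2=O(\varepsilon r)$, a contradiction. As in [12], the constant in the estimate is not explicit.

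Several ingredients are borrowed. Adding a sign-compatible vector to one minimizer and subtracting it from another is the method of the proximity theorems of integer programming [5, 9], where the vector comes from a conic decomposition. Arguing by contradiction with normalized errors is common in perturbation analysis [1], and Stewart [18] combined compactness with the persistence of signs to bound scaled projections. Restoring feasibility with a Slater point is standard and is also done in [12]. Our contribution is the observation that the limit direction itself supplies the vector to be exchanged. We have not seen this argument elsewhere.

Section 2 introduces the problem. Section 3 describes its discretization and states the error estimate, which is proved in Section 4. Section 5 treats the case $\alpha=0$, and Section 6 contains an example.

## 2. The sparse optimal control problem

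We work in the setting of [12]. Let $\Omega\subset\mathbb{R}^2$ be open, bounded and convex, with boundary $\Gamma$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)^\top$. Consider

$$
(\mathbf P)\qquad
\begin{cases}
\displaystyle\min_{(y,u)}\ \frac12\|y-y_d\|^2+\frac\alpha2\|u\|_2^2+\beta\|u\|_1\\[1mm]
\text{subject to}\\
\quad Ay=\sum_{i=1}^M u_ie_i\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\\
\quad y(x_j)\le b_j,\quad j=1,\dots,\ell,\\
\quad u\in\mathcal U_{ad}=\{u\in\mathbb{R}^M: u_a\le u\le u_b\}.
\end{cases}
$$

The data are $y_d\in L^2(\Omega)$, functions $e_i\in C^{0,\gamma}(\Omega)$, points $x_j\in\Omega$, a vector $b\in\mathbb{R}^\ell$, bounds $u_a<u_b$ in $\mathbb{R}^M$, and $\beta\ge0$. Except in Section 5, $\alpha>0$. The operator

$$Ay=-\sum_{j,k=1}^2\partial_k(a_{jk}\partial_jy)+a_0y$$

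is symmetric and uniformly elliptic, with $a_{jk}\in C^{1,\gamma}(\Omega)$ and $0\le a_0\in C^{0,\gamma}(\Omega)$, for some $0<\gamma<1$.

Let $y_i\in H_0^1(\Omega)$ be the weak solution of $Ay_i=e_i$. By elliptic regularity [7, 8], $y_i\in H^2(\Omega)\cap C^{2,\gamma}_{\rm loc}(\Omega)$. The state of a control $u$ is $\sum_i u_iy_i$. Hence $(\mathbf P)$ reads

$$
\min\ f(u):=q(u)+\beta\|u\|_1\qquad\text{subject to}\qquad u\in\mathcal U_{ad},\quad Zu\le b, \tag{2.1}
$$

where

$$
q(u)=\frac12\Big\|\sum_{i=1}^M u_iy_i-y_d\Big\|^2+\frac\alpha2\|u\|_2^2,\qquad Z_{ji}=y_i(x_j). \tag{2.2}
$$

The Hessian of $q$ is the positive definite matrix $Q=Y+\alpha I$, where $Y_{ik}=(y_i,y_k)$.

**Hypothesis 2.1** (Slater condition). Some $u^\circ\in\mathcal U_{ad}$ satisfies $Zu^\circ<b$.

In [12] it is further assumed that $u^\circ\in\operatorname{int}\mathcal U_{ad}$, $u_a<0<u_b$ and $\beta>0$. We will not need this.

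Under Hypothesis 2.1, the feasible set of (2.1) is nonempty, compact and convex. Since $f$ is continuous and strictly convex, there is a unique optimal control $\bar u$.

## 3. Finite element approximation

### 3.1. The discrete state equation

As in [12], we assume the following about the meshes.

**Hypothesis 3.1.** The family $(\mathcal T_h)$ consists of conforming, shape-regular and quasi-uniform triangulations of $\bar\Omega$, with mesh size $h$. In particular, $\Omega$ is a polygon.

Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions on $\mathcal T_h$ that vanish on $\Gamma$. Define $y_i^h\in V_h$ by

$$\sum_{j,k=1}^2(a_{jk}\partial_jy_i^h,\partial_k\phi)+(a_0y_i^h,\phi)=(e_i,\phi)\qquad\text{for all }\phi\in V_h.$$

We quote the classical error estimates for this linear equation.

**Proposition 3.2.** *There is a constant $c$ such that, for all sufficiently small $h$ and all $i,j$,*

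$$\|y_i-y_i^h\|\le ch^2,\qquad |y_i(x_j)-y_i^h(x_j)|\le ch^2|\log h|.$$

The first is the Aubin–Nitsche estimate [4], and the second is the interior maximum norm estimate [14, 17]. For the present setting, see [11, Proposition 3.3], which is also the source used in [12]. Neither estimate involves the control problem.

### 3.2. The discrete control problem

Define $q^h$ and $Z^h$ by (2.2), with $y_i^h$ in place of $y_i$. The discrete problem is

$$
(\mathbf P^h)\qquad \min\ f^h(u):=q^h(u)+\beta\|u\|_1\qquad\text{subject to}\qquad u\in\mathcal U_{ad},\quad Z^hu\le b .
$$

Since $Z^h\to Z$, Hypothesis 2.1 provides $\sigma>0$ such that

$$Z^hu^\circ\le b-\sigma\mathbf 1\qquad\text{for all sufficiently small }h. \tag{3.1}$$

For these $h$, problem $(\mathbf P^h)$ is feasible, and so it has a unique solution $\bar u^h$.

**Theorem 3.3** (Merino and Nenjer [12]). *Let $\alpha>0$, and let Hypotheses 2.1 and 3.1 hold. Then there are $C,h_0>0$ such that*

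$$\|\bar u-\bar u^h\|_2\le Ch^2|\log h|\qquad\text{for }0<h\le h_0. \tag{3.2}$$

The proof in [12] is likewise for small $h$. Since $\mathcal U_{ad}$ is bounded, enlarging $C$ extends (3.2) to all $h$ bounded away from $1$ for which $(\mathbf P^h)$ is feasible.

## 4. Derivation of the error estimate

In this section $h$ is sufficiently small, $\varepsilon=h^2|\log h|$, and $C$ denotes constants independent of $h$. The nonconstant coefficients of the quadratic polynomial $q^h-q$ are given by the differences $(y_i^h,y_k^h)-(y_i,y_k)$ and $(y_i^h-y_i,y_d)$. By Proposition 3.2, these differences and the entries of $Z^h-Z$ are $O(\varepsilon)$. As $\mathcal U_{ad}$ is bounded, it follows that

$$q^h-q\ \text{ is Lipschitz on }\mathcal U_{ad}\text{ with constant }C\varepsilon, \tag{4.1a}$$

$$\|(Z^h-Z)u\|_\infty\le C\varepsilon\|u\|_2\qquad\text{for all }u\in\mathbb{R}^M. \tag{4.1b}$$

We first bound what can be gained by violating the state constraints.

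**Lemma 4.1.** *If $u\in\mathcal U_{ad}$, $\delta\ge0$ and $Z^hu\le b+\delta\mathbf 1$, then $f^h(\bar u^h)\le f^h(u)+C\delta$, with $C$ independent of $u$, $\delta$ and $h$.*

*Proof.* Let $t=\delta/(\sigma+\delta)$, so that $(1-t)\delta=t\sigma$. By (3.1), the control $(1-t)u+tu^\circ$ is feasible for $(\mathbf P^h)$. Since $f^h$ is convex and nonnegative,

$$f^h(\bar u^h)\le(1-t)f^h(u)+tf^h(u^\circ)\le f^h(u)+\frac{\delta}{\sigma}f^h(u^\circ).$$

Finally, $f^h(u^\circ)$ is bounded because it tends to $f(u^\circ)$. ∎

**Proof of Theorem 3.3.** Write $r=\|\bar u^h-\bar u\|_2$. If the theorem fails, there is a sequence $h\to0$ along which $r>0$ and $\varepsilon/r\to0$. After passing to a subsequence, there is a unit vector $v$ such that

$$\frac{\bar u^h-\bar u}{r}\to v,\qquad \frac{Z^h\bar u^h-Z\bar u}{r}\to Zv. \tag{4.2}$$

The second limit follows from the first, since $(Z^h-Z)\bar u^h=O(\varepsilon)$ by (4.1b). Set

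$$w=\frac r2\,v .$$

We will compare $\bar u$ with $\bar u+w$, and $\bar u^h$ with $\bar u^h-w$.

*The two competitors.* If real numbers $s_n$ converge to $s$, then $s/2$ lies in the closed interval with endpoints $0$ and $s_n$ for all large $n$. This includes the case $s=0$. Apply this to each of the $M+\ell$ components in (4.2) and multiply by $r$. For all small $h$ in the sequence, we obtain numbers $\theta_i,\tau_j\in[0,1]$, depending on $h$, with

$$w_i=\theta_i(\bar u^h-\bar u)_i,\qquad (Zw)_j=\tau_j(Z^h\bar u^h-Z\bar u)_j. \tag{4.3}$$

The first relation says that

$$(\bar u+w)_i=(1-\theta_i)\bar u_i+\theta_i\bar u_i^h,\qquad(\bar u^h-w)_i=\theta_i\bar u_i+(1-\theta_i)\bar u_i^h .$$

Thus both competitors lie in the box $\mathcal U_{ad}$, and the convexity of $|\cdot|$ gives

$$\|\bar u+w\|_1+\|\bar u^h-w\|_1\le\|\bar u\|_1+\|\bar u^h\|_1. \tag{4.4}$$

By the second relation in (4.3), the $j$th components of $Z\bar u+Zw$ and of $Z^h\bar u^h-Zw$ are convex combinations of $(Z\bar u)_j$ and $(Z^h\bar u^h)_j$. They are therefore at most $b_j$. With (4.1b), this yields

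$$Z(\bar u+w)\le b,\qquad Z^h(\bar u^h-w)\le b+(Z-Z^h)w\le b+C\varepsilon r\,\mathbf 1. \tag{4.5}$$

*Comparison of the costs.* By (4.5), the optimality of $\bar u$ and Lemma 4.1,

$$f(\bar u)\le f(\bar u+w),\qquad f^h(\bar u^h)\le f^h(\bar u^h-w)+C\varepsilon r .$$

Add these inequalities and use (4.4) to discard the 1-norms. By (4.1a), replacing $q^h$ by $q$ in the difference $q^h(\bar u^h)-q^h(\bar u^h-w)$ changes it by at most $C\varepsilon r$. Hence

$$q(\bar u)-q(\bar u+w)+q(\bar u^h)-q(\bar u^h-w)\le C\varepsilon r .$$

Since $q$ is quadratic with Hessian $Q$, the left-hand side equals $w^\top Q(\bar u^h-\bar u-w)$. Dividing by $r^2$, we get

$$\frac12\,v^\top Q\Big(\frac{\bar u^h-\bar u}{r}-\frac v2\Big)\le C\,\frac{\varepsilon}{r}.$$

In the limit, $\frac14v^\top Qv\le0$. This is impossible, because $Q$ is positive definite and $v\neq0$. ∎

## 5. Remarks on the case $\alpha=0$

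The unregularized problem requires a separate verification of second-order sufficient conditions in [12, Section 6]. Here it is covered by the same proof, which gives [12, Theorem 6.6].

**Theorem 5.1.** *Let $\alpha=0$, let Hypotheses 2.1 and 3.1 hold, and suppose that $Y$ is positive definite. Then $(\mathbf P)$ and, for small $h$, $(\mathbf P^h)$ have unique solutions, and (3.2) holds for some $C,h_0>0$.*

*Proof.* The Hessian $Q=Y$ of $q$ is positive definite. The Hessian of $q^h$ converges to $Y$, so it too is positive definite for small $h$. These two properties were the only uses of $\alpha>0$ in Sections 2–4. ∎

*Remark 5.2.* The Gram matrix $Y$ is positive definite exactly when the $y_i$ are linearly independent. Since the solution map $e_i\mapsto y_i$ is linear and injective, this is equivalent to the linear independence of $e_1,\dots,e_M$.

## 6. An example

Numerical tests of the rate are reported in [12, Section 7]. We add an example in closed form, which shows that in general the control converges no faster than the point values of the state.

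Let $M=\ell=1$, $A=-\Delta$, $e_1=1$ and $y_d=0$. Then $z=y_1(x_1)$ is positive by the maximum principle. Write $z^h=y_1^h(x_1)$, and choose the bounds so that $u_a<b/z<0<u_b$. Hypothesis 2.1 holds, and both $f$ and $f^h$ are strictly decreasing on $(-\infty,0]$. Hence $\bar u=b/z$ and, for small $h$, $\bar u^h=b/z^h$. Therefore

$$|\bar u-\bar u^h|=\frac{|b|}{z\,z^h}\,\big|y_1(x_1)-y_1^h(x_1)\big|,$$

where the factor $|b|/(z\,z^h)$ tends to $|b|/z^2>0$.

## References

[1] Bonnans, J. F., Shapiro, A. *Perturbation Analysis of Optimization Problems.* Springer (2000).

[2] Camacho, J. Bridging local and semilocal stability: A topological approach. arXiv:2603.10542 (2026).

[3] Cánovas, M. J., Fukushima, M., Parra, J. Lipschitz modulus of the argmin mapping in convex quadratic optimization. arXiv:2511.11455 (2025).

[4] Ciarlet, P. G. *The Finite Element Method for Elliptic Problems.* North-Holland (1978).

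[5] Cook, W., Gerards, A. M. H., Schrijver, A., Tardos, É. Sensitivity theorems in integer linear programming. *Math. Programming, 34* (1986), 251–264.

[6] Daniel, J. W. Stability of the solution of definite quadratic programs. *Math. Programming, 5* (1973), 41–53.

[7] Gilbarg, D., Trudinger, N. S. *Elliptic Partial Differential Equations of Second Order.* Springer (1998).

[8] Grisvard, P. *Elliptic Problems in Nonsmooth Domains.* Pitman (1985).

[9] Hochbaum, D. S., Shanthikumar, J. G. Convex separable optimization is not much harder than linear optimization. *J. ACM, 37* (1990), 843–862.

[10] Hoffman, A. J. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards, 49* (1952), 263–265.

[11] Merino, P., Neitzel, I., Tröltzsch, F. On linear-quadratic elliptic control problems of semi-infinite type. *Applicable Analysis, 90* (2011), 1047–1074.

[12] Merino, P., Nenjer, A. Error estimates for the FEM approximation of state-constrained elliptic optimal control problems with sparsity in a finite-dimensional control space. Preprint.

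[13] Merino, P., Tröltzsch, F., Vexler, B. Error estimates for the finite element approximation of a semilinear elliptic control problem with state constraints and finite dimensional control space. *Math. Model. Numer. Anal., 44* (2010), 167–188.

[14] Rannacher, R., Vexler, B. A priori error estimates for the finite element discretization of elliptic parameter identification problems with pointwise measurements. *SIAM J. Control Optim., 44* (2005), 1844–1863.

[15] Robinson, S. M. Some continuity properties of polyhedral multifunctions. *Math. Programming Study, 14* (1981), 206–214.

[16] Robinson, S. M. Generalized equations and their solutions, Part II: Applications to nonlinear programming. *Math. Programming Study, 19* (1982), 200–221.

[17] Schatz, A. H., Wahlbin, L. B. Interior maximum norm estimates for finite element methods. *Math. Comp., 31* (1977), 414–442.

[18] Stewart, G. W. On scaled projections and pseudoinverses. *Linear Algebra Appl., 112* (1989), 189–193.
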